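# Peer Prediction under Uniform Task Assignment: Exact Truthfulness Is Possible but Hard

Claude

*Autonomous unpublished manuscript*

Agarwal et al. [2020] give an ε-informed truthful mechanism for heterogeneous Dawid-Skene agents whose tasks are assigned at random. We ask what it costs to make ε zero. Suppose that each of $\ell$ agents labels a constant number of random tasks out of $m$, using $n$ signals. We give a detail-free mechanism with bounded payments that is exactly informed truthful and dominantly truthful, even when an agent shares no task with her peer. Its incentive for effort stays bounded away from zero once $\ell=\Omega(m/w^2)$, where $w$ is the mean squared determinant of the confusion matrices. This order is optimal. For binary signals the mechanism runs in polynomial time. For three or more signals, assuming that sparse noisy linear equations are hard, no polynomial-time exact mechanism gives a weak crowd a non-vanishing incentive, even with $m^{1.49}$ agents. The barrier comes from exactness alone: a polynomially small ε is achievable in polynomial time.

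Additional Key Words and Phrases: Peer prediction, Dawid-Skene model, statistical-computational gaps

## 1 INTRODUCTION

A peer prediction mechanism pays for reports that nobody can verify. It is *informed truthful* if no strategy profile, even a coordinated one, pays any agent more than honest reporting, and if ignoring one's signal pays strictly less [Shnayder et al. 2016]. When users are heterogeneous, the designer must achieve this without knowing who is accurate, who is lenient, and who is contrarian.

Agarwal et al. [2020] study this problem in the model of Dawid and Skene [1979], where each task has a latent label and each agent has her own confusion matrix. They observe that workers in real datasets have few tasks in common, and they analyze a uniform random assignment of tasks. Their guarantee holds up to an error ε that comes from clustering and learning.

Can ε be zero under such an assignment? The determinant (DMI) mechanism of Kong [2020] is exact, but it pays an agent only if a peer shares $2n$ of her tasks. If each of $\ell$ agents receives a constant number of random tasks out of $m$, this happens with probability $O(\ell/m^{2n})$. The natural alternative is to score agents against labels inferred from the whole crowd. A coalition may then gain by distorting its reports in a way that suits the inference algorithm.

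**Our contributions:** We show that the error can be removed, and we determine how many agents this takes. We also show that removing it is computationally hard for three or more signals. Let $w$ be the mean squared determinant of the agents' confusion matrices. Table 1 summarizes the results.

Table 1. Number of Agents Needed for a Non-vanishing Incentive for Effort

| Error | Running time | Sufficient | Not sufficient |
|---|---|---|---|
| $0$ | unrestricted | $O(m/w^2)$ (Cor. 3.6) | $cm/w^2$ (Thm. 4.3) |
| $0$ | polynomial | $O(m^{n-1}/w^2)$ (Cor. 3.6) | $m^{s-3/2-\gamma}$ (Thm. 4.6)† |
| small ε | polynomial | $O(m\log m/\varepsilon^2)$ (Thm. 5.1) | |

† Here $s$ is any odd prime at most $n$, and $\gamma>0$ is arbitrary. This entry assumes the hardness of sparse learning parity with noise (LPN), a uniform prior, and $w$ below a constant. The other entries are unconditional.

The mechanism reduces each agent's reports to one bit. Any misreport then acts as a random erasure of that bit, and a counting argument makes every payment monotone under erasures, whatever inference algorithm is used.

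The lower bounds show that every exact mechanism discards information in a similar way. Its expected payments are unchanged if we delete all dependence of an agent's reports on fewer than $2n-2$ labels at a time. For $n=2$, pairwise correlations survive. For $n\ge3$, what survives can be simulated from noisy linear equations.

### 1.1 Related Work

Dasgupta and Ghosh [2013] and Shnayder et al. [2016] achieve exact informed truthfulness when the signs of the correlations are known. Mechanisms that learn their scores achieve it approximately [Shnayder et al. 2016; Agarwal et al. 2020; Schoenebeck and Yu 2020]. Kong [2020] gives the first exact detail-free mechanism with finitely many tasks, and our bit is one agent's factor in her payment rule.

Aznag et al. [2026], for binary signals, and Kong [2026], in general, show that exact payments for two agents are divisible by a squared determinant, and deduce that $2n$ tasks are necessary. Our Lemma 4.1 is Kong's theorem, restated for confusion matrices and proved by her zero-row argument. These works concern agents who perform the same tasks. We know of no earlier exact detail-free mechanism with bounded payments and a non-vanishing incentive under sparse random assignment. We also know of no earlier hardness result for computing peer prediction payments. Like these works, we take strategies to be uniform across tasks; Frongillo [2026] shows that this restriction matters for DMI.

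Karger et al. [2014] and Zhang et al. [2016] study label inference without incentives. We borrow several tools from the study of planted models. These are the second moment method [Mossel et al. 2015], spectral clustering [Lei and Rinaldo 2015], treating tuples of variables as single variables [Feldman et al. 2018], and combining equations to change their sparsity [Bresler and Harbuzova 2026]. Our random truncation of the input is similar in spirit to the self-resampling of Babaioff et al. [2015].

## 2 MODEL

There are agents $[\ell]$, tasks $[m]$, and signals $[n]$, with $\ell,n\ge2$. Write $L=\ell-1$. The latent labels $Y_1,\dots,Y_m$ are drawn independently from a prior $\pi$ with full support on $[n]$. Agent $p$ has a row-stochastic *confusion matrix* $C^p$. On a task with label $y$ she observes $x$ with probability $C^p(y,x)$, and all signals are independent given the labels. A *population* consists of $\pi$ and $\mathbf C=(C^1,\dots,C^\ell)$. Let $U$ be the matrix with all entries $1/n$.

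### 2.1 Task Assignments

Each agent $p$ independently receives a uniformly random tuple $T_p$ of $k$ distinct tasks. This is the uniform assignment of Agarwal et al. [2020], without the two heavily loaded reference agents that they use for clustering. We write $Y_T$ for the tuple of labels of the tasks in $T$. Throughout, $n$, $k$ and $\pi$ are fixed, and hidden constants may depend on them.

### 2.2 Expected Payments

A *strategy* is a stochastic matrix $F^p$, chosen before the assignment and applied independently to each signal. The reports $X_p\in[n]^k$ then have confusion matrix $C^pF^p$. A strategy is *uninformed* if its rows are equal.

A *mechanism* is a randomized map from $(T_q,X_q)_{q\in[\ell]}$ to payments in $[-1,1]$. It is not told the population. Let $u_p(\mathbf C)$ be the expected payment to $p$ when the reports have confusion matrices $\mathbf C$. It is a polynomial of degree at most $k$ in each $C^q$. Under a strategy profile $\mathbf F$, the expected payment is $u_p(\mathbf{CF})$, where $\mathbf{CF}=(C^qF^q)_q$.

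### 2.3 Informed Truthfulness

**Definition 2.1.** A mechanism has *error* ε if $u_p(\mathbf C)\ge u_p(\mathbf{CF})-\varepsilon$ for all populations, profiles and agents. It is *exact* if it has error $0$. The *margin* of agent $p$ is
$$I_p=u_p(\mathbf C)-u_p(U,\mathbf C^{-p}).$$

In an exact mechanism, an uninformed agent earns at most $u_p(U,\mathbf C^{-p})$, whatever the others do. An exact mechanism is therefore informed truthful precisely where its margins are positive, and the margin is the largest cost of effort that it can cover. A mechanism is *dominantly truthful* if honesty is a best response to all strategies of the other agents.

Let $w_p=\det(C^p)^2$, and let $\bar w_p$ be the average of $w_q$ over $q\ne p$. By Hadamard's inequality, a stochastic matrix has $|\det|\le1$, with equality only for permutation matrices.

A *crowd* is any distribution $\mathcal D$ on confusion matrices. We write $w=\mathbb E_{\mathcal D}\det(C)^2$. We write $I_p(\mathcal D)$ for the expected margin when $C^p$ is fixed and the other matrices are drawn independently from $\mathcal D$.

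**Example 2.2.** Let $\pi$ be uniform and let every agent have the matrix $\theta I+(1-\theta)U$. Plurality vote recovers 99% of the labels with $O(m/\theta^2)$ agents. Here $w=\theta^{2n-2}$, so our results show that an exact mechanism needs $\Theta(m/\theta^{4n-4})$ agents.

## 3 AN EXACT MECHANISM

Assume $k\ge2n$. In this section we keep only the first $2n$ tasks of each agent. For $y\in[n]^n$, let $\sigma(y)$ be the determinant of the matrix with rows $e_{y_1},\dots,e_{y_n}$. Thus $\sigma(y)$ is the sign of $y$ if $y$ is a permutation, and is zero otherwise. For $y\in[n]^{2n}$, let
$$\chi(y)=\sigma(y_1,\dots,y_n)\,\sigma(y_{n+1},\dots,y_{2n}).$$
For a labeling $Z\in[n]^m$, write $\chi_Z(T)=\chi(Z_T)$.

The *record* of agent $p$ is $(T_p,b_p)$. Here $b_p=\chi(X_p)$ if this is nonzero, and $b_p$ is a fair random sign otherwise. We use two reference distributions on records $(T,b)$, in both of which $T$ is uniform and $b=\pm1$. In a *planted* record, $\mathbb E[b\mid T,Y]=\chi_Y(T)$. In a *blank* record, $b$ is an independent fair sign.

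**Lemma 3.1.** *Given $Y$, the record of an agent whose reports have confusion matrix $C$ is distributed as a planted record with probability $\det(C)^2$, and as a blank record otherwise.*

*Proof.* The determinant is linear in each row. Independent reports $X_i\sim C(y_i,\cdot)$ therefore satisfy $\mathbb E\,\sigma(X)=\sigma(y)\det C$. Hence $\mathbb E[b\mid T,Y]=\det(C)^2\chi_Y(T)$, and this mean determines the law of the sign $b$. □

A *decoder* is a randomized map from multisets of $L$ records to functions $h$ that send task tuples to $[-1,1]$. The mechanism can use any decoder.

**ALGORITHM 1:** Payment to agent $p$

1. Choose a peer $q\ne p$ uniformly at random.
2. Take the records of the agents $r<q$ with $r\ne p$. Add fresh blank records until there are $L$ in total.
3. Run the decoder on these records to obtain $h$.
4. Pay $b_p\,h(T_p)\cdot b_q\,h(T_q)$.

The agent and her peer need not share any task. Each of them is compared with $h$.

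### 3.1 Analysis of the Mechanism

Let $\Gamma(h)=\mathbb E_T[\chi_Y(T)h(T)]$ for a uniform tuple $T$. Let $g_j=\mathbb E[\Gamma(h)^2]$ when $h$ is decoded from $j$ planted and $L-j$ blank records. These numbers are nonnegative and do not depend on any confusion matrix. They need not increase with $j$, which is why Step 2 discards some records.

**Theorem 3.2.** *For every decoder, Algorithm 1 is exact and dominantly truthful. Its expected payment and margin are both*
$$u_p(\mathbf C)=\frac{w_p}{L}\;\mathbb E\Big[\sum_{j=0}^{N-1}g_j\Big],\tag{1}$$
*where $N$ is a sum of independent Bernoulli$(w_q)$ variables over $q\ne p$.*

*Proof.* By Lemma 3.1, we may first draw independent indicators $\xi_r\sim\text{Bernoulli}(w_r)$, independently of $Y$, and make record $r$ planted exactly when $\xi_r=1$.

Fix $\xi$ and the peer $q$. Given $Y$, the record of $p$, the record of $q$, and the function $h$ are independent. The expected payment is therefore $\xi_p\xi_q\,g_{j(q)}$, where $j(q)$ counts the planted records given to the decoder. As $q$ runs through the $N$ agents other than $p$ with $\xi_q=1$, the count $j(q)$ takes each of the values $0,\dots,N-1$ once. Averaging over $q$ and $\xi$ gives (1). The margin is the same because $\det U=0$.

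The sum in (1) is nonnegative and nondecreasing in $N$. So (1) is nondecreasing in each of $w_1,\dots,w_\ell$. A strategy $F^r$ multiplies $w_r$ by $\det(F^r)^2\le1$, which proves both incentive properties. □

### 3.2 Choosing the Decoder

The *fit* of $h$ to a multiset of records is $\Phi(h)=\sum_{(T,b)}b\,h(T)$. Let $\beta=\mathbb E\,\Gamma(\chi_Y)=(n!\prod_y\pi_y)^2$.

**Definition 3.3.** A decoder with values in a finite class $\mathcal H$ is *$\alpha$-good*, for $0<\alpha\le1/4$, if:

- the convex hull of $\mathcal H$ contains $4\alpha\chi_Z$ for every labeling $Z$; and
- on every input, it outputs each member of $\mathcal H$ with positive probability, and its expected fit is at least $\frac14\max_{h\in\mathcal H}\Phi(h)$.

**Theorem 3.4.** *With an $\alpha$-good decoder, $I_p>0$ whenever $w_p\bar w_p>0$. Moreover, for every population,*
$$I_p\ \ge\ \frac{\alpha^2\beta^2}{4}\,w_p\Big(\bar w_p-\frac5{\alpha\beta}\sqrt{\frac{\ln|\mathcal H|}{L}}\Big).\tag{2}$$

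*Proof.* With positive probability $\Gamma(\chi_Y)>0$, and then some $h\in\mathcal H$ has $\Gamma(h)>0$. Hence $g_0>0$, and the first claim follows from (1).

Now suppose that $j$ records are planted. Given $Y$, the fit of a fixed $h$ is a sum of $L$ independent terms in $[-1,1]$, with mean $j\Gamma(h)$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{h\in\mathcal H}\big(\Phi(h)-j\Gamma(h)\big)\le D:=\sqrt{2L\ln|\mathcal H|}.$$
The decoded function $\hat h$ satisfies $\mathbb E\,\Phi(\hat h)\ge\alpha\,\mathbb E\,\Phi(\chi_Y)=\alpha\beta j$. Thus $j\,\mathbb E\,\Gamma(\hat h)\ge\alpha\beta j-D$. By Jensen's inequality, $g_j\ge\alpha^2\beta^2/4$ for all $j\ge j_0:=2D/(\alpha\beta)$.

At least $N-j_0-1$ terms of the sum in (1) have $j\ge j_0$. Since $|\mathcal H|\ge2$, we have $D\ge1$, and so $j_0+1\le3D/(\alpha\beta)$. Substituting $\mathbb EN=L\bar w_p$ gives (2). □

**Lemma 3.5.** *There is a $\frac14$-good decoder with $\ln|\mathcal H|=O(m)$. There is a polynomial-time $\frac1{4n^2}$-good decoder with $\ln|\mathcal H|=O(m^{n-1})$.*

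*Proof.* Both classes below are closed under negation, so a uniformly random member has expected fit zero. It suffices to achieve half of the maximum fit in expectation, and then to replace the output by a random member with probability $1/2$.

For the first decoder, search the class $\{\pm\chi_Z\}$ exhaustively.

For the second, consider the matrix with rows $(1,e_1),(1,e_{y_1}),\dots,(1,e_{y_n})$. Its first column is the sum of the others. Expanding its zero determinant along that column gives
$$\sigma(y)=\sum_{i=1}^n(-1)^{i-1}\sigma(1,y_{-i}).\tag{3}$$
For $\psi:[m]^{n-1}\to[-1,1]$ and $t\in[m]^n$, let $\partial\psi(t)=\frac1n\sum_i(-1)^{i-1}\psi(t_{-i})$. Split $T$ into halves $T'$ and $T''$, and let
$$h_{\psi,\psi'}(T)=\partial\psi(T')\,\partial\psi'(T'').$$
Let $\mathcal H$ consist of these functions for $\pm1$-valued $\psi$ and $\psi'$. By (3), the choice $\psi(t)=\psi'(t)=\sigma(1,Z_t)$ gives $\chi_Z/n^2$. By bilinearity, this function lies in the convex hull of $\mathcal H$.

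The fit is a bilinear form in $(\psi,\psi')$. Alon and Naor [2006] give a randomized polynomial-time algorithm that, for any bilinear form, finds sign vectors whose expected value is at least $0.56$ times the maximum over sign vectors. □

The bound (2) is linear in $\bar w_p$, so we may average it over a crowd.

**Corollary 3.6.** *Let $k\ge2n$. There is a constant $c_1$ and an exact, dominantly truthful mechanism such that $I_p(\mathcal D)=\Omega(w_pw)$ for every crowd with $\ell\ge c_1m/w^2$. A polynomial-time mechanism achieves the same when $\ell\ge c_1m^{n-1}/w^2$.*

For comparison, $\mathbb E[b_pb_q]=\beta w_pw_q$ for two agents who share all $2n$ tasks. Up to a constant factor, we recover the margin that DMI has with complete overlap.

## 4 LOWER BOUNDS

We first identify the part of the report distribution on which an exact mechanism's expected payments can depend. Both lower bounds follow from this description.

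### 4.1 The Structure of Exact Mechanisms

Let $\mathcal A$ be the affine space of real $n\times n$ matrices with unit row sums. We call $CF$ a *garbling* of $C$ when $F$ is stochastic. The next lemma is due to Kong [2026], and we prove the form that we need.

**Lemma 4.1.** *Let $u$ be a polynomial on $\mathcal A$ with $u(CF)\le u(C)$ for all stochastic $C$ and $F$. Then $\det^2$ divides $u-u(U)$.*

*Proof.* Since $CU=U$, we have $u\ge u(U)$ on stochastic matrices.

Let $C$ be stochastic, with last column zero and positive columns $c_1,\dots,c_{n-1}$. For $i<n$, let $D_i(v)$ be the derivative of $u$ at $C$ in the direction that moves the vector $v$ from column $i$ to column $n$. For $v\ge0$, merging the two columns recovers $C$, so $D_i(v)\ge0$. For $v=c_i$, the perturbed matrix is also a garbling of $C$, so $D_i(c_i)=0$. As $D_i$ is linear and $c_i$ is positive, $D_i=0$.

These directions span the tangent space of $\mathcal A$. So $u$ is constant on the stochastic matrices with last column zero. One of them is a garbling of $U$, so the constant is $u(U)$.

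Let $A$ and $G$ be positive stochastic matrices of sizes $n\times(n-1)$ and $(n-1)\times n$. Their product is a garbling of a matrix with last column zero, so $u(AG)=u(U)$. This is an interior minimum, so $\nabla u(AG)=0$. Both identities are polynomial, and thus extend to all real $A$ and $G$ with unit row sums. Such products include every singular matrix in $\mathcal A$.

On $\mathcal A$ we have $\det C=\det(C_{ij}-C_{nj})_{i,j<n}$, which is irreducible and changes sign. A polynomial with these two properties divides every polynomial that vanishes on its real zeros [Bochnak et al. 1998, Theorem 4.5.1]. So $u-u(U)=h\det$ for a polynomial $h$. The gradient identity forces $h=0$ at the zeros of $\det$ where $\nabla\det\neq0$. These are dense among all its zeros, so $\det$ also divides $h$. □

An agent enters the expected payment only through her *kernel* $K_C(x\mid y)=\prod_{i=1}^kC(y_i,x_i)$. The payment is linear in each kernel, so it is defined for arbitrary real kernels.

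Fix $s\in\{2,\dots,n\}$. Call a function on $[n]$ *balanced* if it vanishes outside $[s]$ and has $\pi$-mean zero. Call it *flat* if it is constant on $[s]$. Let $W_s$ be the span of the products $\prod_{i=1}^kf_i(y_i)$ in which every factor is balanced or flat, and at least $2s-2$ factors are balanced.

**Lemma 4.2.** *There are a constant $B>0$ and functions $\Psi_C(x,y)$, polynomial in $C$, such that for every stochastic $C$,*
$$|\Psi_C|\le B\det(C)^2,\qquad\sum_x\Psi_C(x,y)=0,\qquad\Psi_C(x,\cdot)\in W_s.$$
*The expected payments of every exact mechanism are unchanged when each kernel $K_{C^q}$ is replaced by $n^{-k}(1+\Psi_{C^q})$.*

*Proof.* Every function on $[n]$ is uniquely the sum of a flat function and a balanced function. Splitting the columns of $C-U$ in this way, write $C=U+A+E$. Here $A$ has flat columns, $E$ has balanced columns, and both have zero row sums. Linear coordinates for $A$ and $E$ give coordinates on $\mathcal A$.

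Replace the first $s$ rows of $C$ by their $\pi$-weighted mean and their $s-1$ differences from the first row. This is a fixed invertible row operation. The differences are linear in $E$, and the other rows do not involve $E$. Hence $\det C$ is homogeneous of degree $s-1$ in $E$.

Let $V$ be the space of polynomials $u$ of degree at most $k$ that have the form $u(U)+h\det^2$. Call a monomial $\mu$ of degree at most $k$ *high* if its degree in $E$ is at least $2s-2$. Let $[u]_\mu$ be its coefficient in $u$. All monomials of $h\det^2$ are high, and $h$ depends linearly on $h\det^2$. So there are polynomials $\lambda_\mu$, not depending on $u$, such that every $u\in V$ satisfies
$$u(C)=u(U)+\det(C)^2\sum_{\mu\text{ high}}\lambda_\mu(C)\,[u]_\mu.\tag{4}$$
The right side of (4) defines a linear functional $\Lambda_C$ on *all* polynomials of degree at most $k$. Applying it to the polynomial $C'\mapsto K_{C'}(x\mid y)$ gives $n^{-k}(1+\Psi_C(x,y))$, where
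$$\Psi_C(x,y)=n^k\det(C)^2\sum_{\mu\text{ high}}\lambda_\mu(C)\,[K_\cdot(x\mid y)]_\mu.$$

The first property holds because each $\lambda_\mu$ is bounded on stochastic matrices. The second holds because $\sum_xK_{C'}(x\mid y)$ is the constant polynomial $1$. For the third, expand $\prod_i(U+A+E)(y_i,x_i)$. The coefficient of a monomial of degree $j$ in $E$ is a combination of products with $j$ balanced and $k-j$ flat factors.

Finally, take an exact mechanism. By Lemma 4.1, $u_p$ lies in $V$ as a function of any one matrix, for all stochastic values of the others. Since $u_p$ is a polynomial, it follows that $u_p\in V^{\otimes\ell}$. By (4), $u_p(\mathbf C)=(\Lambda_{C^1}\otimes\dots\otimes\Lambda_{C^\ell})\,u_p$. By linearity in each kernel, this is the expected payment under the replaced kernels. □

Let $\Psi=\mathbb E_{\mathcal D}\Psi_C$, so that $|\Psi|\le Bw$. Let $f_p$ be the payment to $p$, averaged over the mechanism's own randomness. Since $\Psi_U=0$, the lemma gives
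$$I_p(\mathcal D)=\mathbb E_0\Big[f_p\cdot\Psi_{C^p}(X_p,Y_{T_p})\prod_{q\ne p}\big(1+\Psi(X_q,Y_{T_q})\big)\Big].\tag{5}$$
Under $\mathbb E_0$, the labels and assignments have their usual laws, and the reports are uniform and independent of everything else.

### 4.2 Sample Complexity

**Theorem 4.3.** *For every $n$, $k$ and $\pi$ there is $c>0$ such that every exact mechanism has $I_p(\mathcal D)=O(w_p/\sqrt m)$ for every crowd with $\ell w^2\le cm$.*

*Proof.* Take $s=n$, and let $Y'$ be an independent copy of $Y$. Define
$$\kappa(y,y')=n^{-k}\sum_x\Psi(x,y)\Psi(x,y'),\qquad\rho=\mathbb E_T\,\kappa(Y_T,Y'_T).$$
Define $\rho_p$ in the same way from $\Psi_{C^p}$. The payment $f_p$ is bounded by $1$ and does not depend on $Y$. Averaging over $Y$ in (5) and applying the Cauchy-Schwarz inequality gives
$$I_p(\mathcal D)^2\le\mathbb E_{Y,Y'}\big[\rho_p(1+\rho)^L\big].$$
The cross terms vanish here because $\sum_x\Psi=0$.

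Let $J$ be the empirical distribution of the pairs $(Y_t,Y'_t)$. Write $J=\pi\otimes\pi+H$, and let $R=\|H\|_1\le2$. Sampling $T$ with replacement changes $\rho$ by at most $B^2w^2k^2/m$, and turns it into the integral of $\kappa$ against $J^{\otimes k}$.

Expand this tensor power. Terms with at most one factor $H$ vanish, because each product spanning $W_n$ has at least two balanced factors, and one of them is integrated against $\pi$. The other terms total at most $B^2w^2\sum_{j\ge2}\binom kjR^j\le3^kB^2w^2R^2$. With $S=1+mR^2$ and $B'=3^kB^2$, we obtain
$$|\rho|\le B'w^2S/m,\qquad|\rho_p|\le B'w_p^2S/m.$$

Take $c=1/(4B')$. Then $I_p(\mathcal D)^2\le(B'w_p^2/m)\,\mathbb E[Se^{S/4}]$. Hoeffding's inequality and a union bound over subsets of $[n]^2$ give $\Pr[mR^2>z]\le2^{n^2}e^{-z/2}$. The expectation is therefore bounded by a constant. □

Together with Corollary 3.6, this places the threshold at $\ell=\Theta(m/w^2)$ for every crowd with $w>0$, whenever $k\ge 2n$.

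### 4.3 Computational Complexity

Let $s$ be prime and let $z\in\mathbb F_s^m$ be a uniformly random secret. A *$d$-sparse equation of fidelity $\delta$* consists of a uniform tuple $T$ of $d$ distinct indices, uniform nonzero coefficients $a_1,\dots,a_d$, and the value $b=a\cdot z_T+e$. The noise $e$ is zero with probability $\delta$ and uniform otherwise. With fidelity $0$, the value $b$ is uniform.

**Assumption 4.4 (sparse LPN for $(s,d)$).** There is a constant $\delta\in(0,1)$ such that, for every $\gamma>0$, polynomial-size circuits have advantage $o(1)$ in distinguishing $m^{d/2-\gamma}$ independent $d$-sparse equations of fidelity $\delta$ from as many equations of fidelity $0$.

The assumption goes back to Feige [2002] and Alekhnovich [2003] over $\mathbb F_2$. Dao et al. [2023] use it over larger fields, and Bangachev et al. [2024] give low-degree evidence for every modulus. It concerns uniformly random equations only, and says nothing about arbitrary expanding systems.

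Our reduction needs equations of several sparsities with the same secret. The next lemma supplies them.

**Lemma 4.5.** *Let $s$ be an odd prime and $d=2s-3$. There is a polynomial-time algorithm, not depending on $\delta$, that takes $O(\ell+m^{s-2}\log m)$ equations of sparsity $d$ and fidelity $\delta$. For each $j$ with $d<j\le k$, it outputs $\ell$ independent $j$-sparse equations of fidelity $\delta^{j-d+1}$ with the same secret. The total variation error is $o(1)$.*

*Proof.* The *key* of an equation is its first $s-2$ indices together with their coefficients. There are $M=\Theta(m^{s-2})$ equally likely keys. Suppose first that we have unlimited equations with each key.

An *attempt* starts from an unused equation with a random key and repeats the following step $j-d$ times. Take an unused equation whose key equals the last $s-2$ terms of the current equation, and subtract it. This cancels $s-2$ terms and appends $s-1$, so the sparsity rises by one. The attempt fails as soon as an appended index has already occurred in it.

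Given $z$, the attempts are independent, and each fails with probability $O(1/m)$. Conditional on success, the indices are uniform by symmetry, and the coefficients are independent, uniform and nonzero. The noise is a signed sum of $j-d+1$ independent noise terms, so the fidelity is $\delta^{j-d+1}$. With probability $1-o(1)$, making $2\ell+m$ attempts for each $j$ yields enough equations.

An attempt requests a given key at most once, and with probability at most $k/M$. By Chernoff and union bounds, with probability $1-o(1)$ every key is requested $O(\ell/M+\log m)$ times. By the same bounds, an input of the stated size contains that many equations with every key, with probability $1-o(1)$. □

**Theorem 4.6.** *Let $s\le n$ be an odd prime, let $\pi$ be uniform, and suppose that Assumption 4.4 holds for $(s,2s-3)$. For every $k$ there is $w_0>0$ with the following property. If $w\le w_0$ and $\ell\le m^{s-3/2-\gamma}$ for a constant $\gamma>0$, then every polynomial-time exact mechanism has $I_p(\mathcal D)=o(1)$ as $m\to\infty$, whatever $C^p$ is.*

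*Proof.* We may assume $k\ge2s-2$, since otherwise $W_s=\{0\}$ and (5) is zero. We build a distinguisher from the mechanism. First apply Lemma 4.5, whose input size is within the range of the assumption.

*Labels.* Identify $[s]$ with $\mathbb F_s$. For each task draw $v_t$ uniformly from $[n]$. Define $Y_t=z_t$ if $v_t\le s$, and $Y_t=v_t$ otherwise. Then $Y$ is uniform. The distinguisher knows $v$ but not $z$.

Fix $x$ and $v_T$. As a function of $z_t$, a flat function of $Y_t$ is constant, and a balanced function of $Y_t$ has mean zero. Let $\omega=e^{2\pi\mathrm i/s}$, and let $\mathcal K\subseteq\mathbb F_s^k$ be the set of vectors with at least $2s-2$ nonzero entries. By Lemma 4.2, the Fourier expansion in $z_T$ has the form
$$\Psi(x,Y_T)=\sum_{a\in\mathcal K}\hat\Psi_a(x,v_T)\,\omega^{a\cdot z_T},\tag{6}$$
with $|\hat\Psi_a|\le Bw$ and $\sum_x\hat\Psi_a=0$.

*Agents $q\ne p$.* Draw the support of a uniformly random element of $\mathcal K$. Take an unused equation of that sparsity, and place its indices and coefficients in those positions. Fill the remaining positions with random new tasks and zero coefficients. This produces a uniform tuple $T$, an independent uniform $a\in\mathcal K$, and a value $b$. If the input has fidelity $\delta$, then
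$$\mathbb E[\omega^b\mid z,T,a]=\delta_a\,\omega^{a\cdot z_T},$$
where $\delta_a\ge\delta^k$ is the known fidelity from Lemma 4.5. Assign $T$ to the agent, and let her report $x$ with probability
$$n^{-k}\Big(1+\frac{|\mathcal K|}{\delta_a}\operatorname{Re}\big(\hat\Psi_a(x,v_T)\,\omega^b\big)\Big).\tag{7}$$
This is a probability distribution when $w\le w_0:=\delta^k/(Bs^k)$. By (6), its average over $a$ and $b$ is $n^{-k}(1+\Psi(x,Y_T))$.

*Agent $p$.* Draw a fair sign $\tau$. Simulate $p$ in the same way, with $\tau w_0\Psi_{C^p}$ in place of $\Psi$.

*The test.* Run the mechanism, and accept with probability $(1+\tau\cdot\text{payment to }p)/2$. If the input has fidelity $\delta$, then by (5) the acceptance probability is $\frac12+\frac12w_0I_p(\mathcal D)+o(1)$. If it has fidelity $0$, then (7) averages to the uniform distribution. The mechanism's input is then independent of $\tau$, and the acceptance probability is $\frac12+o(1)$.

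The finitely many constants in (7) can be hard-wired to $O(\log m)$ bits at a further cost of $o(1)$. The assumption now gives $I_p(\mathcal D)=o(1)$. □

Taking $s=3$, one assumption on 3-sparse equations gives hardness for every $n\ge3$ and all $\ell\le m^{1.49}$. The theorem applies to the crowd of Example 2.2 for a small constant $\theta$. That crowd is a single cluster whose labels can be recovered by plurality vote. The difficulty comes from having to remain exact on all other populations.

## 5 APPROXIMATE TRUTHFULNESS IN POLYNOMIAL TIME

We now confirm that Theorem 4.6 fails once a small error is allowed, even if dominant truthfulness must remain exact. Let $\zeta=\sqrt{m\log m/\ell}+1/m$.

**Theorem 5.1.** *For $k\ge2n$, there is a polynomial-time dominantly truthful mechanism with error $O(\zeta)$ and margin at least $\beta^2w_p\bar w_p-O(\zeta)$. The hidden constants depend only on $n$.*

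*Proof.* We may assume $\zeta\le1$. Use Steps 1 and 4 of Algorithm 1 with $h=\chi_Z$, where the labeling $Z$ is computed from the raw reports of the agents other than $p$ and $q$. By Lemma 3.1,
$$u_p=\frac{w_p}L\sum_{q\ne p}w_q\,\mathbb E[\Gamma(\chi_Z)^2\mid q].$$
Agent $p$ does not influence $Z$, so the mechanism is dominantly truthful.

Let $\Gamma_*=\Gamma(\chi_Y)$. Since $|\chi_Y|=\chi_Y^2$, we have $|\Gamma(\chi_Z)|\le\Gamma_*$. No profile therefore earns more than $w_p\bar w_p\,\mathbb E\Gamma_*^2$, and $\mathbb E\Gamma_*^2\ge\beta^2$. It remains to show that truthful reporting comes within $O(\zeta)$ of this bound.

Fix $q$ and $Y$. Let $w'$ be the average of $w_r$ over $r\ne p,q$. Since $\bar w_p\le w'+1/L$, it suffices to prove
$$w'\,\mathbb E\big[\Gamma_*^2-\Gamma(\chi_Z)^2\big]=O(\zeta).\tag{8}$$

Let $t_r$ and $t'_r$ be the first two tasks of agent $r$, and form
$$\hat M=\frac{m(m-1)}{2(\ell-2)}\sum_{r\ne p,q}\mathbf 1[X_{r1}=X_{r2}]\big(e_{t_r}e_{t'_r}^\top+e_{t'_r}e_{t_r}^\top\big).$$
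Off the diagonal, its mean is the matrix $M_{tt'}=Q(Y_t,Y_{t'})$, where $Q$ is the average of $C^r(C^r)^\top$. The summands have norm $O(m^2/\ell)$ and total variance $O(m^3/\ell)$. The matrix Bernstein inequality [Tropp 2015, Theorem 6.1.1] bounds the expected spectral deviation by $O(\sqrt{m^3\log m/\ell}+m^2\log m/\ell)$. The diagonal adds at most $1$, so $\mathbb E\|\hat M-M\|=O(m\zeta)$.

Let $M'$ be a best rank-$n$ approximation of $\hat M$. Since $M$ has rank at most $n$, we have $\|M'-M\|_F=O(\|\hat M-M\|)$. Choose $n$ rows of $M'$ as centers, by exhaustive search, to minimize the sum of squared distances from rows to their nearest centers. This cost is at most twice the cost with arbitrary centers. Let $Z$ be the resulting clustering, and let $M''$ replace each row by its center. Since $M$ has at most $n$ distinct rows, $\|M''-M\|_F=O(\|\hat M-M\|)$.

Let $\nu$ be the smallest label frequency in $Y$, and let $\lambda$ be the smallest eigenvalue of $Q$. Then $\Gamma_*\le n\nu$. Each $C^r(C^r)^\top$ has eigenvalues at most $n$, so $\lambda\ge w'/n^{n-1}$. We may assume $\nu\lambda>0$, since otherwise (8) is trivial.

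Rows of $M$ with different labels are at distance at least $\lambda\sqrt{2\nu m}$. Call a task *bad* if its rows in $M$ and $M''$ differ by at least half this distance. The fraction $\phi$ of bad tasks satisfies $\lambda\sqrt{\nu\phi}=O(\|\hat M-M\|/m)$.

Good tasks with different labels have different centers. If $\phi<\nu$, every label has a good task. Then $Z$ agrees with $Y$ on the good tasks up to a permutation of labels, which leaves $\chi$ unchanged. In this case $|\Gamma_*-\Gamma(\chi_Z)|\le4n\phi$. If $\phi\ge\nu$, then $\Gamma_*^2\le n^2\nu\phi$. In both cases,
$$\Gamma_*^2-\Gamma(\chi_Z)^2\le8n^2\nu\phi\le8n^2\sqrt{\nu\phi}.$$
Multiplying by $w'=O(\lambda)$ and taking expectations proves (8). □

## 6 CONCLUSION

Exact informed truthfulness does not require agents to be paired on common tasks. Under uniform assignment it takes $\Theta(1/w^2)$ agents per task, and for binary signals this is achievable efficiently. For a weak crowd with three or more signals and $\ell=m^{1.4}$, a constant margin is achievable in polynomial time with error $\tilde O(m^{-1/5})$, and in exponential time with no error. Under sparse LPN, it is not achievable in polynomial time with no error.

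Several questions remain. For an odd prime $n$, we locate the polynomial-time exponent only between $n-3/2$ and $n-1$, and the gap is wider for composite $n$. The proof of Theorem 4.6 gives the matching exponent $n-1$ for prime $n$ under a stronger assumption: that $m^{n-1-\gamma}$ equations of each sparsity $2n-2,\dots,k$, with a common secret, are jointly indistinguishable from random. Our hardness result also requires $w$ to be below a constant that depends on $k$, so very reliable crowds may be easier. Finally, our margins are exponentially small in $n$, as are those of DMI with $2n$ tasks, and we have not treated strategies that depend on several signals at once.
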